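# Sparse Covariance Selection via Spectral and Entrywise Operations: A Tight Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations are needed to maximize an $l_1$-penalized Gaussian likelihood in $n$ variables, with penalty $\rho$ and eigenvalue bounds $\alpha I\preceq X\preceq\beta I$. We consider methods whose iterations alternate entrywise operations with matrix algebra, including products, inverses and spectral functions. This class contains Nesterov's method and the usual splitting methods, but not coordinate descent. For $\beta\ge2\alpha$, $\alpha\rho\le1/200$ and absolute accuracy $\epsilon\le1$, we show that the worst-case number of iterations in this class is of order $\min\{n,\beta\rho n/\sqrt\epsilon\}$. At the usual cost of $n^3$ per iteration, the exponent in the $O(n^{4.5}/\epsilon)$ estimate of Banerjee, d'Aspremont and El Ghaoui, which Lu lowered to $4$, therefore cannot be lowered further within the class, even when $\beta/\alpha=2$. The hard sample covariance matrices are ill-conditioned. For $\alpha>0$, a second construction forces order $\min\{n,\alpha\rho\sqrt{n/\epsilon}\}$ iterations with a sample covariance of condition number at most $9$.

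## 1 Introduction

Suppose that $n$ jointly Gaussian variables have sample covariance matrix $\Sigma$. Covariance selection, introduced by Dempster [Dem72], looks for an estimate of the inverse covariance with many zeros, each of which expresses a conditional independence.

In 2005, Banerjee, d'Aspremont and El Ghaoui [BdEG05] formulated this task as an $l_1$-penalized likelihood problem with bounds $\alpha,\beta$ on the eigenvalues of the solution. Using Nesterov's smoothing technique [Nes05], they reached accuracy $\epsilon$ in $O(n^{1.5}/\epsilon)$ iterations of cost $O(n^3)$, the other parameters being fixed. The only floor they indicated was the cost of one dense inversion. Lu [Lu09] later reduced the iteration count to $\sqrt2\beta\rho n/\sqrt\epsilon$. Other approaches include alternating linearization [SMG10] and the proximal gradient method, which converges linearly when no eigenvalue bounds are imposed [GRR+12].

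We know of no published lower bound that matches Lu's estimate. The oracle lower bounds of convex optimization [Nes04, OX21] choose a hard objective or a hard linear operator. Here both are prescribed, and only $\Sigma$ can vary.

In this paper we count alternations between the two kinds of operation that these algorithms use: entrywise operations and matrix algebra. This alternation is the *walk refinement* of Lichter, Ponomarenko and Schweitzer [LPS19], a variant of the Weisfeiler–Leman algorithm. They showed that it stabilizes within $2n$ rounds, and that graphs of Fürer [Für01] require order $n$ rounds. Related closures are used to reduce semidefinite programs [PP20] and to study neural solvers for them [QM26].

From this literature we borrow the parity twist of Cai, Fürer and Immerman [CFI92], and from [Nes04] the idea of a signal that must travel along a chain. Slow stabilization alone says nothing about approximate optimization. Our task is to make the twist change the optimal value by as much as Lu's bound permits, with $\Sigma$ positive semidefinite and the same penalty on every entry.

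We define the class of methods in section 2. In section 3 we state the results, prove the upper bounds, and give a recipe for pairs of instances that these methods cannot tell apart. In section 4 we apply the recipe twice.

## 2 Preliminaries

**Problem setup.** Fix $\rho>0$ and $0\le\alpha<\beta\le\infty$. For $\Sigma\succeq0$, we write the problem of [BdEG05] as a minimization:
$$v(\Sigma):=\min\{f_\Sigma(X):\ X\succ0,\ \alpha I\preceq X\preceq\beta I\},\qquad f_\Sigma(X):=-\log\det X+\langle\Sigma,X\rangle+\rho\|X\|_1. \tag{1}$$
Here $\langle A,B\rangle=\operatorname{Tr}A^TB$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, as are $|M|$ and $\operatorname{sign}M$, with $\operatorname{sign}0=0$. We write $\|\cdot\|$ for the Euclidean and spectral norms. An *$\epsilon$-solution* is a feasible $X$ with $f_\Sigma(X)\le v(\Sigma)+\epsilon$.

The value $v$ is additive over direct sums. Indeed, replacing $X$ by its block-diagonal part preserves feasibility, does not decrease $\det X$, and does not increase $\|X\|_1$.

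**Matrix methods.** An *entrywise function* of $M_1,\dots,M_k$ is a matrix with entries $\phi((M_1)_{ij},\dots,(M_k)_{ij})$, where $\phi:\mathbb R^k\to\mathbb R$ is arbitrary. Let $\mathcal A_0(\Sigma)$ be the set of polynomials in $\Sigma$. Let $\mathcal A_{t+1}(\Sigma)$ be the matrix algebra generated by all entrywise functions of members of $\mathcal A_t(\Sigma)$. These algebras increase with $t$. Each is closed under transposition, inversion and spectral functions of symmetric matrices, such as projection on the constraints of (1).

A *matrix method* is an algorithm whose matrices after $t$ rounds lie in $\mathcal A_t(\Sigma)$. It may store any number of matrices, and its step sizes and functions may depend on $\Sigma$ in any way. We set
$$T(\Sigma,\epsilon):=\min\{t:\ \mathcal A_t(\Sigma)\text{ contains an }\epsilon\text{-solution}\}.$$

Both versions of Nesterov's method in [BdEG05], and the methods of [Lu09, SMG10, GRR+12], use a bounded number of rounds per iteration. The model excludes updates of a chosen column, as in block-coordinate descent [BdEG05, FHT08]. It also excludes random matrices, and it does not count the exact solution of a Newton system in $n^2$ unknowns as a single step.

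**Twins.** We call $\Sigma^+,\Sigma^-$ *$T$-twins* if there are an orthogonal matrix $Q$ and a permutation $\varpi$ of the $n^2$ matrix positions such that
$$\Sigma^-=Q\Sigma^+Q^T,\qquad QMQ^T=\varpi(M)\quad\text{for all }M\in\mathcal A_T(\Sigma^+).$$

**Lemma 1.** *If $\Sigma^\pm\succeq0$ are $T$-twins and $v(\Sigma^-)-v(\Sigma^+)>\epsilon$, then $T(\Sigma^+,\epsilon)>T$.*

*Proof.* Let $X\in\mathcal A_T(\Sigma^+)$ be feasible. Then $QXQ^T$ has the same eigenvalues as $X$ and, up to order, the same entries. Hence $f_{\Sigma^+}(X)=f_{\Sigma^-}(QXQ^T)\ge v(\Sigma^-)$. ∎

Twins also hide the optimal value. Conjugation commutes with matrix algebra, and $\varpi$ commutes with entrywise functions. Suppose a method observes only the eigenvalues and the unordered entries of its matrices, which covers traces, norms and duality gaps. By induction on its operations, it observes the same numbers on both twins for $T$ rounds. If the two values differ by more than $2\epsilon$, its estimate of one of them is off by more than $\epsilon$.

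## 3 Complexity

**Main results.** Both theorems assume
$$\beta\ge2\alpha,\qquad\alpha\rho\le1/200. \tag{2}$$
Some condition of this kind is needed, since $X=\alpha I$ is optimal whenever $\alpha\rho\ge1$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (2), let $0<\epsilon\le1$, and put $N=\min\{n,\beta\rho n/\sqrt\epsilon\}$. Then, over $n\times n$ matrices,*
$$\lfloor cN\rfloor\ \le\ \max_{\Sigma\succeq0}T(\Sigma,\epsilon)\ \le\ 2N.$$
*If $cN\ge1$, there are positive definite $\lfloor cN\rfloor$-twins with $v(\Sigma^-)-v(\Sigma^+)>2\epsilon$.*

For fixed parameters, the answer is thus $\Theta(n)$ rounds. This covers the case $\beta=2\alpha$, in which every feasible matrix has condition number at most $2$. It also covers $\alpha=0$, $\beta=\infty$, with any $\rho>0$.

The matrices in Theorem 1 are ill-conditioned. The next result shows that polynomially many rounds can be needed for well-conditioned data too.

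**Theorem 2.** *Assume (2), $\alpha>0$ and $\epsilon>0$. Let $T=\lfloor\frac1{72}\min\{n,\alpha\rho\sqrt{n/\epsilon}\}\rfloor$, and suppose $T\ge1$. There are $n\times n$ $T$-twins with eigenvalues in $[\frac1{4\alpha},\frac9{4\alpha}]$ and $v(\Sigma^-)-v(\Sigma^+)>2\epsilon$. In particular, $T(\Sigma^+,\epsilon)>T$.*

**Upper bounds.** The upper bound in Theorem 1 follows from two published results.

Suppose first that $0<\alpha<\beta<\infty$. Let $X(U)$ minimize $-\log\det X+\langle\Sigma+U,X\rangle$ under the constraints of (1). It is a spectral function of $\Sigma+U$. Lu's algorithm starts from $U_0=0$ and forms $U_{k+1}$ as an entrywise function of $X(U_0),\dots,X(U_k)$. By [Lu09, Theorems 2.2 and 3.2], a weighted average $\bar X_k$ of these matrices satisfies
$$f_\Sigma(\bar X_k)-v(\Sigma)\le\frac{2\beta^2\rho^2n^2}{(k+1)(k+2)}.$$
Since $\bar X_k\in\mathcal A_k(\Sigma)$, we get $T(\Sigma,\epsilon)\le\sqrt2\beta\rho n/\sqrt\epsilon$. If $\alpha=0$ or $\beta=\infty$, we run the algorithm with that bound replaced by a positive finite one that the solution satisfies.

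Next, a strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members [LPS19, Theorem 5]. The complexifications of the $\mathcal A_t$ are closed under adjoints, hence semisimple. Once two consecutive algebras agree, the sequence is constant. So $\mathcal A_{2n}$ contains every $\bar X_k$, and $T(\Sigma,\epsilon)\le2n$. This second bound counts rounds only and does not give an efficient algorithm.

**Idea of the lower bounds.** We arrange $2m$ matrix coefficients in a chain. Consecutive coefficients are tied together alternately by the $l_1$ penalty and by the spectral part of the problem. In $\Sigma^+$ the data pull both ends of the chain in the same direction, so the chain moves and the objective falls. In $\Sigma^-$ they pull in opposite directions, and almost nothing is gained. A matrix method advances a bounded distance along the chain in each round, so it needs order $m$ rounds to compare the ends.

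**Layouts.** Let $\Gamma$ be a finite vector space over $\mathbb F_2$, whose elements we call *labels*, and let $\pi:\Gamma\to\mathbb F_2$ be linear. Partition the variables into *cells*. Each cell $A$ has a *side* in $\{0,1\}$ and a subspace $\Gamma_A\subseteq\Gamma$. Its variables are indexed by the $|\Gamma_A|$ characters $x:\Gamma_A\to\{\pm1\}$.

For $\gamma\in\Gamma_A$, let $e_{A,\gamma}\in\mathbb R^n$ have entry $x(\gamma)/\sqrt{|\Gamma_A|}$ at the variable $x$ of $A$, and vanish outside $A$. These vectors form an orthonormal basis. The *units* of the block $(A,B)$ are the matrices
$$E^\gamma_{AB}=e_{A,\gamma}e_{B,\gamma}^T,\qquad\gamma\in\Gamma_A\cap\Gamma_B.$$
Units are orthonormal. With $\circ$ denoting the entrywise product, they satisfy
$$E^\gamma_{AB}E^\gamma_{BC}=E^\gamma_{AC},\qquad E^\gamma_{AB}\circ E^{\gamma'}_{AB}=(|\Gamma_A||\Gamma_B|)^{-1/2}E^{\gamma+\gamma'}_{AB}, \tag{3}$$
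and all other products of two units vanish. The unit $E^0_{AB}$ is constant on its block.

A unit is *odd* if $A,B$ lie on different sides and $\pi(\gamma)=1$. Otherwise it is *even*. An even matrix is a linear combination of even units. Any entrywise function of given matrices agrees with an entrywise polynomial, by interpolation. So (3) shows that the even matrices form an algebra that contains $I$ and is closed under entrywise functions.

A *layout* is such a system of cells, together with a *level* function $\ell:\Gamma\to\mathbb Z$ for which any two odd units in the same block have labels of levels differing by at most $1$. Repeating cells, or adding cells with $\Gamma_A=\{0\}$, gives another layout.

**Lemma 2.** *Let $m$ be a positive multiple of $8$. In a layout, let $\Sigma_0,P,P'$ be symmetric. Suppose that $\Sigma_0$ is even, that $P$ is a combination of odd units of level at most $m/4$, and that $P'$ is a combination of odd units of level at least $3m/4$. Then $\Sigma^\pm=\Sigma_0+P\pm P'$ are $(m/8)$-twins.*

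*Proof.* Let $\mathcal M_t$ be spanned by all even units and by the odd units of level at most $m/4+t$ or at least $3m/4-t$. Matrix products preserve labels, so $\mathcal M_t$ is an algebra.

Consider one block of an entrywise function of members of $\mathcal M_t$. If $\mathcal M_t$ has no odd unit in this block, the block of the result is even. Otherwise, all units of the block lie in $\mathcal M_{t+1}$. By induction, $\mathcal A_t(\Sigma^+)\subseteq\mathcal M_t$.

Let $Q$ negate $e_{A,\gamma}$ when $A$ is on side $1$, $\pi(\gamma)=1$ and $\ell(\gamma)>m/2$, and fix the other basis vectors. Conjugation by $Q$ negates exactly the odd units of level above $m/2$. It therefore sends $\Sigma^+$ to $\Sigma^-$.

The odd units of $\mathcal M_{m/8}$ have level at most $3m/8$ or at least $5m/8$. No block contains both kinds, since $m/4\ge2$. In each block containing the second kind, let $\varpi$ permute the rows by $x\mapsto(-1)^\pi x$. Let $\varpi$ fix all other blocks. This row permutation multiplies $E^\gamma_{AB}$ by $(-1)^{\pi(\gamma)}$, so $\varpi$ agrees with conjugation by $Q$ on $\mathcal M_{m/8}$. ∎

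The hypotheses of Lemma 2 are preserved when we take a direct sum of copies of $\Sigma^\pm$ and pad it with an identity matrix.

**Chains.** Take a layout with labels $\xi_0,\dots,\xi_m$ such that $\pi(\xi_s)=1$ and $\ell(\xi_s)=s$. For each $s$, choose distinct basis vectors $h_s,u_s,u'_s$ of label $\xi_s$, with $h_s$ on the side opposite to the other two. At the ends we instead put $u_0=u'_m=0$. Set $p_s=u_s+u'_s$, and for $0<s<m$ set $d_s=u_s-u'_s$.

Repeat every cell $r$ times. Fix an orthogonal $r\times r$ matrix $V$, and write $[M]=M\otimes V+(M\otimes V)^T$. Define $F_1,\dots,F_{2m}$ by
$$F_{2s}=[u_sh_s^T],\qquad F_{2s+1}=[u'_sh_s^T].$$
We call this a *chain of height $\nu$* if, for each $j$, the matrices $F_{2j-1}$ and $F_{2j}$ have a common support $\Omega_j$ on which their entries are $\pm\nu$, and the sets $\Omega_j$ are disjoint. With $w_i=\min\{i,m/2,2m-i\}$, put
$$F=\sum_iF_i=\sum_s[p_sh_s^T],\qquad P=\sum_{i\le m/2}F_i,\qquad P'=\sum_{i>3m/2}F_i,\qquad W=\sum_{0<s<m}w_{2s}[d_sh_s^T].$$
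The $F_i$ are mutually orthogonal, with $\|F_i\|_F^2=2r$. Terms with different labels act on orthogonal subspaces, so
$$\|F\|\le\sqrt2,\qquad\|P\pm P'\|\le\sqrt2,\qquad\|W\|\le m/\sqrt2. \tag{4}$$

**Lemma 3.** *Let $m$ be a multiple of $8$. Let $X_0\succ0$ and $S$ be even and symmetric, with $|X_0|=y|F|$ on $\bigcup_j\Omega_j$ for some $y>0$. Put*
$$\sigma=\frac\rho{m\nu},\qquad U=\rho\operatorname{sign}X_0,\qquad\Sigma^\pm=S-U-\sigma(P\pm P'). \tag{5}$$
*Then $\Sigma^\pm$ satisfy the hypotheses of Lemma 2. For every $X\succ0$,*
$$f_{\Sigma^-}(X)\ge-\log\det X+\langle S-\sigma W,X\rangle. \tag{6}$$
*If $t\ge0$ and $X_1=X_0+yF+tI\succ0$, then*
$$f_{\Sigma^+}(X_1)=-\log\det X_1+\langle S,X_1\rangle-2mr\sigma y. \tag{7}$$

*Proof.* The first claim holds because $U$ is even and $F_i$ has level $\lfloor i/2\rfloor$. Summation by parts gives
$$P-P'=\sum_{i=1}^{2m-1}w_i(F_i-F_{i+1})=Z+W,\qquad Z:=\sum_{j=1}^mw_{2j-1}(F_{2j-1}-F_{2j}).$$
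At each position of $\Omega_j$, exactly one of $F_{2j-1}\pm F_{2j}$ is nonzero. Hence $Z$ and $U$ have disjoint supports. Also $\|Z\|_\infty\le m\nu$, so $\|U+\sigma Z\|_\infty\le\rho$. The inequality $\rho\|X\|_1\ge\langle U+\sigma Z,X\rangle$ now gives (6).

Each entry of $X_1$ is zero or has the sign of the same entry of $X_0$. Thus $\rho\|X_1\|_1=\langle U,X_1\rangle$. Since $X_0+tI$ is even, $\langle P+P',X_1\rangle=y\langle P+P',F\rangle=2mry$. This proves (7). ∎

## 4 Hard instances

### 4.1 A dense chain

To reach Lu's bound, we spread the chain over a constant fraction of the $n^2$ entries, by attaching all its links to one large cell.

**Proposition 4.** *Let $m\ge8$ and $r\ge1$ be powers of two. Let $b>0$ satisfy $2\alpha\le b\le\beta$ and $b\rho\sqrt r\le1/100$. There are positive definite matrices $\Sigma^\pm$ of order $72mr$, satisfying the hypotheses of Lemma 2, with*
$$v(\Sigma^-)-v(\Sigma^+)\ge3(b\rho r)^2.$$

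The proof takes the next five steps.

**The layout.** Take $|\Gamma|=64m$, $\pi\ne0$, and a label $\xi_0$ with $\pi(\xi_0)=1$. Start with $\Delta=\{0,\xi_0\}$. For $j=1,\dots,m$:

1. Choose $\xi_j\notin\Delta+\{0,\xi_{j-1}\}$ with $\pi(\xi_j)=1$.
2. Choose $\eta_j\notin\Delta+\operatorname{span}(\xi_{j-1},\xi_j)$ with $\pi(\eta_j)=0$.
3. Put $\Gamma_j=\operatorname{span}(\xi_{j-1},\xi_j,\eta_j)$, and replace $\Delta$ by $\Delta\cup\Gamma_j$.

At each choice $|\Delta|<6m$, so fewer than $24m$ of the $32m$ candidates are excluded. Each $\Gamma_j$ has dimension $3$ and meets the previous $\Delta$ exactly in $\{0,\xi_{j-1}\}$. Give level $0$ to $\xi_0$, and level $j$ to the six new elements of $\Gamma_j$. The other levels are arbitrary.

Take one cell $H$ on side $0$ with $\Gamma_H=\Gamma$, and cells $B_1,\dots,B_m$ on side $1$ with $\Gamma_{B_j}=\Gamma_j$. Odd units between $B_j$ and $H$ have level $j-1$ or $j$, so this is a layout. Set
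$$h_s=e_{H,\xi_s},\qquad u_s=e_{B_s,\xi_s},\qquad u'_s=e_{B_{s+1},\xi_s},$$
and let $V$ be a Hadamard matrix divided by $\sqrt r$. We obtain a chain of height $\nu=(512mr)^{-1/2}$ on $72mr$ variables. With $\sigma$ as in (5), we have
$$b\sigma=b\rho\sqrt{512r/m}\le0.08. \tag{8}$$
We use the parameters
$$\tau=b\sigma/12,\qquad\Lambda=(144m)^2/b,\qquad a=\max\{\alpha,1/\Lambda\}\le b/2.$$

**The matrices.** List the variables of side $0$ first. Let $E_j^\gamma$ be the lower-left $8mr\times64mr$ block of $E^\gamma_{B_jH}\otimes V$, and put
$$D=\sum_j\big(E_j^{\xi_{j-1}}+E_j^{\xi_j}\big),\qquad C=\sum_j\big(E_j^{\eta_j}+E_j^{\eta_j+\xi_{j-1}+\xi_j}\big).$$
Thus $D$ is the lower-left block of $F$. The $2m$ labels in $C$ are distinct, have $\pi=0$, and do not occur in $D$. So $C$ is a partial isometry, and $C^TD=0$, $CD^T=0$. By (3), the $j$th terms of $C$ and $D$ differ by entrywise multiplication with a sign matrix. Hence $|C|=|D|$, with entries in $\{0,2\nu\}$.

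For $\theta\in\{0,1\}$, define
$$G_\theta=\begin{pmatrix}I&\tau(C+\theta D)^T\\ \tau(C+\theta D)&\tau^2CC^T+DD^T\end{pmatrix},\qquad X_\theta=aI+\frac b6G_\theta.$$
The Schur complement of $I$ is $(1-\theta\tau^2)DD^T\succeq0$. The diagonal blocks have norms at most $1$ and $2$, so $0\preceq G_\theta\preceq3I$. Therefore $aI\preceq X_\theta\preceq bI$, and both matrices are feasible.

The range of $G_0$ is
$$\mathcal R=\{(x,\ \tau Cx+Dx'):\ x,x'\in\mathbb R^{64mr}\},$$
and its nonzero eigenvalues belong to $\{1,1+\tau^2,2\}$. The spaces $h_s\otimes\mathbb R^r$ and $p_s\otimes\mathbb R^r$ lie in $\mathcal R$, while $d_s\otimes\mathbb R^r$ lies in $\mathcal R^\perp$.

Let $S$ equal $X_0^{-1}$ on $\mathcal R$ and $\Lambda I$ on $\mathcal R^\perp$. Its restriction $S_{\mathcal R}$ has eigenvalues in $[1/b,6/b]$. The matrix $X_0$ is even, and so is $S$, which is a spectral function of $X_0$. Lemma 3 applies with $y=b\tau/6$ and $t=0$. Define $\Sigma^\pm$ by (5).

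**Positive definiteness.** Write $\Sigma^\pm=S-K$, with $K=U+\sigma(P\pm P')$. The upper-left block of $U$ is $\rho I$. Since $VV^T=I$, the lower-right block of $X_0$ joins a variable of $B_j$ only to variables in the same copy of $B_{j-1},B_j,B_{j+1}$. The corresponding block of $U$ thus has norm at most $24\rho$. The lower-left block of $U$ is $\rho C/(2\nu)$.

This last block may have large norm, but it contributes little on $\mathcal R$. For a unit vector $z=(x,\tau Cx+Dx')$, using $D^TC=0$, we get
$$z^TKz\le24\rho+\frac{\rho\tau}\nu\|Cx\|^2+\sqrt2\,\sigma\le\frac{0.24+0.01+0.12}b.$$
Here we used (8) and $b\rho\tau/\nu=512b^2\rho^2r/12<0.01$. So the compression of $\Sigma^\pm$ to $\mathcal R$ is at least $I/(2b)$.

On the whole space,
$$\|K\|\le24\rho+m\sigma/2+\sqrt2\,\sigma\le m/(10b).$$
The compression of $\Sigma^\pm$ to $\mathcal R^\perp$ is therefore at least $\Lambda I/2$. The block between $\mathcal R$ and $\mathcal R^\perp$ has norm at most $\|K\|$. Since $\Lambda/(4b)>\|K\|^2$, we conclude that $\Sigma^\pm\succ0$.

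**The value at $\Sigma^+$.** Put $v_0=-\log\det X_0+\langle S,X_0\rangle$. Consider the $(m+1)r$ orthogonal planes spanned by $h_s\otimes q$ and $(p_s/\|p_s\|)\otimes Vq$, where $q$ runs over the standard basis of $\mathbb R^r$. Each plane is invariant under $X_\theta$, which acts on it as
$$aI+\frac b6\begin{pmatrix}1&\theta\tau\|p_s\|\\ \theta\tau\|p_s\|&\|p_s\|^2\end{pmatrix}.$$
On the orthogonal complement of these planes, $X_0$ and $X_1$ agree. Hence
$$\log\det X_0-\log\det X_1\le-(m+1)r\log(1-\tau^2)\le2mr\tau^2.$$
Also $\langle S,F\rangle=0$, because $S$ is even, and $2mr\sigma y=4mr\tau^2$. By (7),
$$v(\Sigma^+)\le v_0-2mr\tau^2. \tag{9}$$

**The value at $\Sigma^-$.** For $\lambda>0$, let $\psi(\lambda)=\min\{\lambda x-\log x:\ x\ge\alpha,\ x>0\}$. This function is increasing, with $\psi'(\lambda)=\max\{\alpha,1/\lambda\}$. For $M\succ0$ and feasible $X$, Hadamard's determinant inequality in an eigenbasis of $M$ gives
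$$-\log\det X+\langle M,X\rangle\ge\operatorname{Tr}\psi(M). \tag{10}$$
By the choice of $a$, equality holds for $M=S$ and $X=X_0$. That is, $\operatorname{Tr}\psi(S)=v_0$.

The matrix $W$ maps $\mathcal R$ into $\mathcal R^\perp$, and $\mathcal R^\perp$ into $\mathcal R$. Put $\delta=\sigma^2m^2/\Lambda=\tau^2/(144b)$. By (4), $\sigma^2\|W\|^2\le\delta\Lambda/2$, so
$$S-\sigma W\succeq(S_{\mathcal R}-\delta I)\oplus(\Lambda/2)I\succ0.$$
Since $\Lambda/2\ge6/b$, the smallest $\dim\mathcal R$ eigenvalues of $S-\sigma W$ are at least those of $S_{\mathcal R}$ minus $\delta$. The remaining eigenvalues are at least $\Lambda$, by interlacing with the compression to $\mathcal R^\perp$.

We have $\delta\le1/(2b)$, and $\psi'\le2b$ on $[1/(2b),\infty)$. So (6) and (10) give
$$v(\Sigma^-)\ge v_0-72mr\cdot2b\delta=v_0-mr\tau^2. \tag{11}$$
Subtracting (9) from (11), the gap is at least $mr\tau^2=\frac{512}{144}(b\rho r)^2$. This proves Proposition 4. ∎

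**Complexity estimate.** We now complete the proof of Theorem 1. Take $b=\min\{\beta,1/(100\rho)\}$, which is at least $2\alpha$ by (2). Let $r\ge1$ be the least power of two with $b\rho r\ge\sqrt\epsilon/200$. Either $r=1$ or $b\rho r<\sqrt\epsilon/100$. In both cases, since $\epsilon\le1$,
$$b\rho\sqrt r\le1/100,\qquad n/r\ge\min\{n,100b\rho n/\sqrt\epsilon\}\ge N.$$

Put $k=200^2$ and $c=1/(1152k)$. If $cN<1$, there is nothing to prove. Otherwise, let $m$ be the largest power of two not exceeding $n/(72kr)$. Then $m/8\ge cN\ge1$.

Take the direct sum of $k$ copies of the matrices of Proposition 4, and pad it to order $n$ with an identity matrix. By Lemma 2, the results are $(m/8)$-twins. By additivity, their values differ by at least $3k(b\rho r)^2\ge3\epsilon$. Lemma 1 gives the lower bound. ∎

### 4.2 A well-conditioned chain

In section 4.1, the large eigenvalue $\Lambda$ enforced the spectral ties. We now let the constraint $X\succeq\alpha I$ enforce them. Replacing $(X,\Sigma,\rho,\beta)$ by $(X/\alpha,\alpha\Sigma,\alpha\rho,\beta/\alpha)$ changes the objective by a constant. We may therefore assume $\alpha=1$, $\beta\ge2$ and $\rho\le1/200$. Put $m=8T$, with $T$ as in Theorem 2.

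**The layout.** Let $\xi_{-1},\dots,\xi_{m+1}$ be a basis of $\Gamma$, with $\pi(\xi_s)=1$ and $\ell(\xi_s)=s$. Take cells $B_0,\dots,B_m$, where $B_j$ is on side $j\bmod2$ and has subspace $\operatorname{span}(\xi_{j-1},\xi_j,\xi_{j+1})$. Odd units occur only between $B_{j-1}$ and $B_j$, with labels $\xi_{j-1}$ and $\xi_j$. So this is a layout, on $8(m+1)\le9m$ variables.

Take $r=1$, $V=1$ and
$$h_s=e_{B_s,\xi_s},\qquad u_s=e_{B_{s-1},\xi_s},\qquad u'_s=e_{B_{s+1},\xi_s}.$$
This is a chain of height $1/8$, so $\sigma=8\rho/m$.

**The matrices.** Let $\Pi$ be the orthogonal projection on the span of all $h_s$ and $d_s$. It is even and has trace $2m$. With $\tau=\sigma/6$, put
$$X_0=I+\tfrac12(I-\Pi+\tau|F|),\qquad X_1=X_0+\tfrac\tau2F+\tau^2I,\qquad S=X_0^{-1}+\Pi.$$
The matrix $|F|$ has row sums at most $2$, hence norm at most $2$. It involves only the labels $0$ and $\xi_{j-1}+\xi_j$, so it is even and annihilates every $h_s,p_s,d_s$. It follows that $X_0\succeq I$ and $X_0\Pi=\Pi$.

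On the invariant plane spanned by $p_s/\|p_s\|$ and $h_s$, we have
$$2(X_1-I)=\begin{pmatrix}1+2\tau^2&\tau\|p_s\|\\ \tau\|p_s\|&2\tau^2\end{pmatrix}\succeq0.$$
On the orthogonal complement of these planes, $F$ vanishes, so $X_1\succeq I$ there too. Both $X_0$ and $X_1$ have norm at most $3/2+2\tau+\tau^2\le2$. Hence both are feasible.

Lemma 3 applies with $y=\tau/2$ and $t=\tau^2$. Define $\Sigma^\pm$ by (5). Each row of $X_0$ meets at most five cells, so $\|U\|\le40\rho\le0.2$. Also $\sigma\|P\pm P'\|\le0.01$, and the eigenvalues of $S$ lie in $[1/2,2]$. Those of $\Sigma^\pm$ therefore lie in $[1/4,9/4]$.

**The two values.** Let $g(X)=-\log\det X+\langle X_0^{-1},X\rangle$, which is minimized at $X_0$. Put $v_0=g(X_0)+2m$.

We have $W=\Pi W\Pi$, $\operatorname{Tr}W=0$ and $\sigma\|W\|\le8\rho<1$. Thus $\Pi-\sigma W\succeq0$, and $\langle\Pi-\sigma W,X\rangle\ge2m$ for every $X\succeq I$. By (6), $v(\Sigma^-)\ge v_0$.

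On the set $X\succeq I$, the Hessian of $g$ is at most the identity. Hence
$$g(X_1)-g(X_0)\le\tfrac12\|X_1-X_0\|_F^2\le\tfrac12(m\tau^2+9m\tau^4)\le m\tau^2.$$
Moreover, $\langle\Pi,X_1\rangle=2m(1+\tau^2)$. By (7),
$$v(\Sigma^+)\le v_0+3m\tau^2-m\sigma\tau=v_0-m\sigma^2/12\le v_0-5\rho^2/m.$$

**Complexity estimate.** Our choice of $m$ gives $9m\le n$ and $81m^2\le\rho^2n/\epsilon$. Take $\lfloor n/(9m)\rfloor\ge n/(18m)$ copies, and pad with an identity matrix. By Lemma 2, the results are $T$-twins. Their eigenvalues lie in $[1/4,9/4]$, and their values differ by at least
$$\frac{5\rho^2n}{18m^2}>2\epsilon.$$
Undoing the scaling proves Theorem 2. ∎

**Remaining gaps.** For fixed parameters satisfying (2) with $\alpha>0$, Theorem 2 is tight up to a constant when $\epsilon=O(1/n)$. At fixed accuracy, it leaves the count for well-conditioned data between order $\sqrt n$ and order $n$. Theorem 1 does not cover tolerances that grow with $n$. Neither theorem bounds the running time of algorithms outside the class of section 2.

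## References

[BdEG05] O. Banerjee, A. d'Aspremont, and L. El Ghaoui. Sparse covariance selection via robust maximum likelihood estimation. arXiv:cs/0506023, 2005.

[CFI92] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[Dem72] A. P. Dempster. Covariance selection. *Biometrics*, 28(1):157–175, 1972.

[FHT08] J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

[Für01] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.

[GRR+12] D. Guillot, B. Rajaratnam, B. T. Rolfs, A. Maleki, and I. Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532, 2012.

[LPS19] M. Lichter, I. Ponomarenko, and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. *LICS*, 2019. Numbering as in arXiv:1905.03008.

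[Lu09] Z. Lu. Smooth optimization approach for sparse covariance selection. *SIAM Journal on Optimization*, 19(4):1807–1827, 2009. Numbering as in arXiv:0904.0687.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

[OX21] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[PP20] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming*, 181:51–84, 2020.

[QM26] C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

[SMG10] K. Scheinberg, S. Ma, and D. Goldfarb. Sparse inverse covariance selection via alternating linearization methods. *Advances in Neural Information Processing Systems 23*, 2010.
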